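# The Exact Gap Between Central and Local Decision-Making: Optimal Collaboration in Congestion Games with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letting groups of agents decide together improves the equilibria of congestion games, but existing guarantees concern particular group objectives, such as altruism. We determine the best guarantee over all designs with limited communication. In our model latencies are public, strategy sets are private and can be pooled only within permitted groups, and computation is unrestricted. For a fixed set of agents, any family of permitted groups, and any finite basis of positive latencies, we identify a threshold $\kappa$. A common-interest design with messages of polynomial length has price of anarchy at most $\kappa$. Beating $\kappa$ by a constant requires exponentially many bits in the number of resources. This holds for randomized protocols, and for every pure equilibrium concept whose equilibria always exist and can be checked by the groups. For polynomial latencies of degree $d$ with non-negative coefficients and groups of up to $k$ of the $n$ agents, we compute $\kappa$ for all $n$ and $k$. When $k$ divides $n$, it is the $(d+1)$-st moment of $\mathrm{Bin}(n/k,k/n)$. In this case the communication bounds also hold as $n$ grows, with polynomial dependence on $n$.

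## I. Introduction

A multi-agent system can perform poorly because its agents pursue the wrong objective, or because no decision-maker knows everyone's options. Ferguson, Paccagnan, Pradelski, and Marden [1] proposed to isolate the second cause in congestion games. They let every group of at most $k$ agents jointly minimize a common objective, so that $k=1$ is local and $k=n$ is central decision-making. For the altruistic objective, they bounded the resulting price of anarchy by linear programs.

Altruism, however, is not the best objective. With affine latencies and $k=1$ its price of anarchy is $3$, whereas a designed objective achieves about $2.012$ [5]. Measuring the loss due to locality therefore requires optimizing over everything else: the objective, the messages exchanged, and the dynamics. The difficulty is that groups overlap. When $k=n-1$, for example, every group knows all strategy sets but one, and a short conversation among the groups might plausibly locate the optimum.

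This work solves that optimization problem for public latencies, private strategy sets, and subexponential communication. Theorem 1 treats a fixed set of agents, an arbitrary family of groups, and any finite basis of positive latencies. It shows that the optimal guarantee equals the worst-case loss from splitting the agents into permitted groups at random and letting these groups randomize independently.

Theorem 2 evaluates this threshold for polynomial latencies and groups of size at most $k$. The answer depends only on $k/n$ and the degree $d$ (Table I). Groups of size $o(n)$ give no asymptotic gain over individuals. When $k$ divides $n$, a single partition into $n/k$ teams achieves the same threshold as all $\binom nk$ groups. For affine latencies, Corollary 1 gives a formula for every family of groups.

**Table I.** The threshold for groups of size at most $k$, exact up to rounding.

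| $k/n$ | $\to0$ | $1/10$ | $1/4$ | $1/2$ | $3/4$ | $9/10$ | $1$ |
|---|---|---|---|---|---|---|---|
| affine | 2 | 1.9 | 1.75 | 1.5 | 1.375 | 1.18 | 1 |
| quadratic | 5 | 4.42 | 3.625 | 2.5 | 2.125 | 1.54 | 1 |
| quartic | 52 | 37.84 | 22.56 | 8.5 | 6.625 | 3.7 | 1 |

*Related Work -* The closest works are [1] and its companion [2]. The latter gives tight bounds for welfare-maximizing groups in resource allocation games, and upper and lower bounds for designed utility rules. Group deviations in set packing games are analyzed in [3], and utility design over information networks in [4]. Each fixes the form of the agents' objective.

Without collaboration, the $(d+1)$-st Bell number is achieved by randomized rounding [7] and by taxes [8], [6], and it is NP-hard to beat [6]. That hardness result does not determine the value of large groups, whose best responses are already hard optimization problems.

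Our lower bound follows Roughgarden [9] in treating an equilibrium as a certificate, and it uses random set systems as in [10], [6]. Our protocols are the bounded collusion protocols of [12], [13], with an arbitrary family of groups. The Cauchy–Schwarz argument descends from [16]. Its inductive form, and its combination with polynomial approximation, follow Sherstov [14] and Rao and Yehudayoff [15]. We apply it to the pointer-jumping function of [17]. The disjointness bounds of [14], [15] separate inputs with a common element from inputs without one. We need hardness even when, in the second case, each element is held only by a permitted group. To handle growing $n$ we use Ajtai's approximate majority construction [18].

Solving a configuration program through price queries is due to Nisan and Segal [11]. Our threshold extends the correlation gap [19] to partitions. Evaluating it requires a finite-$n$ counterpart of the decoupling inequalities of [20], [7].

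## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the set of probability distributions on a finite set $X$.

### A. Collaborative Decision-Making

Each agent $i\in N=[n]$ has a nonempty strategy set $S_i$. A joint strategy $s\in S=\prod_iS_i$ has system cost $C(s)$, and $\mathrm{OPT}=\min_{s\in S}C(s)$.

A *collaboration set* is a family $\mathcal H\subseteq2^N$ that contains all singletons and is closed under taking subsets. Closure is natural, since a group can imitate any of its subgroups. Let $\mathcal H_k$ consist of all groups of size at most $k$. Let $\mathcal P(\mathcal H)$ be the set of partitions of $N$ into members of $\mathcal H$.

In a *common-interest design*, agent $i$ chooses a strategy $s_i\in S_i$ and a message from a finite nonempty set that may depend on $S_i$. The designer assigns a cost $\Phi$ to each joint choice without knowing the strategy sets. A joint choice is an equilibrium if no $\Gamma\in\mathcal H$ can lower $\Phi$ by changing the choices of its members. Taking no messages, $\Phi=C$, and $\mathcal H=\mathcal H_k$ gives the $k$-strong equilibria of [1].

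### B. Congestion Games

There is a set $\mathcal E$ of $m$ resources, and $S_i\subseteq2^{\mathcal E}$. With $|s|_e$ the number of users of $e$ and $\ell_e$ its latency,
$$C(s)=\sum_{e\in\mathcal E}c_e(|s|_e),\qquad c_e(x)=x\,\ell_e(x).$$
Each $c_e$ is a non-negative combination of functions in a finite basis $\mathcal L$. Every $c\in\mathcal L$ satisfies $c(0)=0$ and $c(x)>0$ for $x\in[n]$; convexity is not assumed. Polynomial latencies of degree $d\ge1$ correspond to $\mathcal L_d=\{x,x^2,\dots,x^{d+1}\}$.

The *public data* are $N$, $\mathcal H$, $\mathcal E$, and $(c_e)$. A design may depend on them arbitrarily. A game is then specified by the strategy sets.

## III. Optimal Collaboration

The following definition covers both equilibrium and transient behavior.

**Definition 1.** Fix the public data.

A *$b$-bit solution concept* has at most $2^b$ states. Each state $\omega$ has an outcome $s(\omega)\in(2^{\mathcal E})^n$. Each $\Gamma\in\mathcal H$ has a test that depends only on $\omega$ and $(S_i)_{i\in\Gamma}$. A state is an *equilibrium* if $s(\omega)\in S$ and it passes every test. Every game must have an equilibrium. The concept *guarantees* $\rho$ if $C(s(\omega))\le\rho\,\mathrm{OPT}$ at every equilibrium of every game, that is, if its price of anarchy is at most $\rho$.

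A *$b$-bit protocol* has public randomness and runs for $b$ steps. At each step the public history selects a group $\Gamma\in\mathcal H$, which broadcasts one bit depending on that history and on $(S_i)_{i\in\Gamma}$. The final history determines an output $s\in S$. The protocol *guarantees* $\rho$ if $\mathbb E\,C(s)\le\rho\,\mathrm{OPT}$ in every game.

A common-interest design whose joint choices take $b$ bits is a $b$-bit solution concept. Each agent checks that its choice is allowed, each group checks its own deviations, and a minimizer of $\Phi$ is an equilibrium. Without messages, $b=nm$ for every $\Phi$. Likewise, $T$ updates of any publicly scheduled group dynamics form a protocol with $b=(T+1)nm$.

To define the threshold, consider one resource whose set of users is $A\sim\mu\in\Delta(2^N)$. For a partition $P$, let $(A^\Gamma)_{\Gamma\in P}$ be independent copies of $A$, and put
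$$R_0(c,\mu)=\mathbb E\,c(|A|),\qquad R_P(c,\mu)=\mathbb E\,c\Big(\sum_{\Gamma\in P}|A^\Gamma\cap\Gamma|\Big).$$
Thus $R_P$ is the cost when correlation is kept within blocks and lost between them.

**Definition 2.** The *collaborative gap* $\kappa(\mathcal H,\mathcal L)$ is the least $\kappa$ for which some $\pi\in\Delta(\mathcal P(\mathcal H))$ satisfies
$$\mathbb E_{P\sim\pi}R_P(c,\mu)\le\kappa\,R_0(c,\mu)\qquad\forall c\in\mathcal L,\ \mu\in\Delta(2^N).\tag{1}$$

Some finite $\kappa$ works, because $R_P\le n\max_xc(x)\Pr[A\ne\emptyset]$ and $R_0\ge\min_{x\ge1}c(x)\Pr[A\neq\emptyset]$. The least value is attained by compactness. A deterministic nonempty $A$ shows that $\kappa\ge1$, and $\kappa=1$ if $N\in\mathcal H$.

**Theorem 1.** *Fix $n$, $\mathcal H$, and $\mathcal L$, and let $\kappa=\kappa(\mathcal H,\mathcal L)$. Constants below may depend on these.*

*(a) For all public data, some common-interest design with $O(m^2)$ bits guarantees $\kappa$. If the values $c_e(x)$ are rationals of bit length at most $\beta$, so does a deterministic protocol with $\mathrm{poly}(m,\beta)$ bits.*

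*(b) For every $1\le\rho<\kappa$ there is $\gamma>0$ such that, for all large $m$, there are public data with $m$ resources for which no solution concept or protocol with $b\le2^{\gamma m}$ bits guarantees $\rho$.*

For $\alpha\in(0,1]$, let $\Lambda_\alpha$ be a sum of independent Bernoulli variables, $\lfloor1/\alpha\rfloor$ of them with mean $\alpha$ and one with mean $1-\alpha\lfloor1/\alpha\rfloor$. Define
$$B_d(\alpha)=\mathbb E\,\Lambda_\alpha^{\,d+1}.$$

**Theorem 2.** *For all integers $d\ge1$ and $1\le k\le n$,*
$$\kappa(\mathcal H_k,\mathcal L_d)=B_d(k/n).$$
*For fixed $d$, the following hold uniformly in $n\ge2$ and $k$.*

*(a) The design and the protocol of Theorem 1(a) need only $\mathrm{poly}(n,m)$ and $\mathrm{poly}(n,m,\beta)$ bits, respectively.*

*(b) For every $\varepsilon>0$ there is $K=K(d,\varepsilon)$ with the following property. Suppose that $\rho=B_d(k/n)-\varepsilon\ge1$, that $m\ge n^K$, and that every resource has latency $x^d$. Then no solution concept or protocol with $b\le2^{m/n^K}$ bits guarantees $\rho$.*

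As $\alpha\to0$, $B_d(\alpha)$ tends to the $(d+1)$-st Bell number. For affine latencies and $k\mid n$, the threshold is $2-k/n$.

The lower bounds apply to every objective $\Phi$ in the message-free model of [1] that is chosen from the public data, even one that is neither anonymous nor separable across resources. In that model two strategies per agent suffice. Deleting all strategies except those of a bad equilibrium and an optimum preserves both.

*Proof of Theorem 1:* The upper bound comes from a linear program that the groups can solve together. The lower bound hides a good joint strategy from all groups at once.

**Proof of upper bound:** Take $\pi$ satisfying (1), and let $\mathcal F\subseteq\mathcal H$ contain the blocks of the partitions in its support. Consider nonempty *menus* $X_i\subseteq2^{\mathcal E}$, and write $X_\Gamma=\prod_{i\in\Gamma}X_i$. Define
$$V(X)=\min\sum_eR_0(c_e,\mu_e),\tag{2}$$
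where the minimum is over $\mu_e\in\Delta(2^N)$ and $\sigma_\Gamma\in\Delta(X_\Gamma)$ for $\Gamma\in\mathcal F$. The constraints are that, for all $e$ and $\Gamma\in\mathcal F$, the law of $|A\cap\Gamma|$ under $\mu_e$ equals the law of the group's load $|s_\Gamma|_e$ under $\sigma_\Gamma$.

Every joint strategy in $X_N$ gives a feasible solution of the same cost. Hence $V(X)$ is finite and $V(S)\le\mathrm{OPT}$.

Let $\hat s(X)$ minimize $C$ over $X_N$, with ties broken in a fixed order. Given an optimal solution of (2), draw $P\sim\pi$ and let each block $\Gamma$ sample independently from $\sigma_\Gamma$. The expected cost of $e$ is $\mathbb E_\pi R_P(c_e,\mu_e)$. Since (1) extends to non-negative combinations of basis functions,
$$C(\hat s(X))\le\kappa V(X).\tag{3}$$
It therefore suffices to obtain short menus $X_i\subseteq S_i$ with $V(X)\le V(S)$.

The normalization of each $\mu_e$ follows from the other constraints, so the dual of (2) is
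$$\begin{aligned}\max_{v,\tau}\ \ &\sum_{\Gamma\in\mathcal F}v_\Gamma\\ \text{s.t.}\ \ &\sum_{\Gamma\in\mathcal F}\tau_{\Gamma,e}(|A\cap\Gamma|)\le c_e(|A|)&&\forall e\in\mathcal E,\ A\subseteq N,\\ &v_\Gamma\le\sum_e\tau_{\Gamma,e}(|s_\Gamma|_e)&&\forall\Gamma\in\mathcal F,\ s_\Gamma\in X_\Gamma.\end{aligned}\tag{4}$$
Here $\tau_{\Gamma,e}$ is a toll on the group's own load. The program has $D\le|\mathcal F|(1+m(n+1))$ variables. Let $\xi(X)$ be its unique optimal solution of least Euclidean norm.

*The design.* The message of agent $i$ is a nonempty menu $X_i\subseteq S_i$ with $|X_i|\le2D+1$. Let $\Phi$ rank joint choices lexicographically by
$$\Big(V(X),\ -\|\xi(X)\|,\ \sum_i|X_i|,\ \big|\{i:s_i\ne\hat s_i(X)\}\big|\Big).$$
This ranking uses only public data, and a joint choice takes $O(nDm)$ bits. Consider an equilibrium $(s,X)$, and write $\xi=\xi(X)$.

First, $|X_i|\le2D$ for all $i$. By the optimality conditions and Carathéodory's theorem for cones, at most $D$ tight constraints certify that $\xi$ is optimal in (4). At most $D$ more, together with the objective value, certify that it has least norm among the optima. Any subsystem that retains these constraints has the same $V$ and $\xi$. If $|X_i|=2D+1$, some entry of $X_i$ occurs in none of them, and agent $i$ could lower $\Phi$ by deleting it.

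Second, $\xi$ is feasible for (4) with $S$ in place of $X$. Otherwise it violates the constraint of some $\Gamma\in\mathcal F$ and $s_\Gamma\in S_\Gamma$. The members of $\Gamma$ have room to add these strategies to their menus. Doing so shrinks the feasible set and excludes $\xi$. Then either $V$ falls, or $V$ is unchanged and the least norm strictly rises. Both lower $\Phi$, a contradiction. Hence $V(X)\le V(S)$.

Third, $s=\hat s(X)$, since an agent with $s_i\ne\hat s_i(X)$ could lower the last coordinate. Now (3) gives $C(s)\le\kappa\,\mathrm{OPT}$.

*The protocol.* A linear function can be optimized over a rational polyhedron, deterministically, with a number of separation queries polynomial in the dimension and in the encoding lengths of the objective and of a single constraint [21, Theorem 6.4.9]. Apply this to (4) with $X=S$, after each agent has announced one arbitrary strategy.

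Everyone can compute the query points and check the first family of constraints. For the second family, each $\Gamma\in\mathcal F$ announces a group strategy of least total toll. Let $X$ collect all announced strategies. Every answer is also a correct separation answer for the menus $X$, so $V(X)=V(S)$. The protocol outputs $\hat s(X)$ and uses $\mathrm{poly}(D,n,m,\beta)$ bits.

**Proof of lower bound:** We first construct a function that correlates weakly with what the groups can observe. We use it to hide a common index among the agents, and then turn indices into strategies.

A *$q$-layer tree* is a complete $a$-ary tree of depth $q-1$ with the following data. For $u<q$, layer $u$ gives every node of depth $u-1$ a pointer to one of its children. Layer $q$ gives every leaf a sign $\pm1$. The *value* of the tree is the sign reached by following pointers from the root.

**Lemma 1.** *Let $g_1,\dots,g_t$ be the values of $t\ge0$ independent, uniformly random $q$-layer trees. Let $\phi_1,\dots,\phi_q$ be $[-1,1]$-valued functions of these trees, where $\phi_u$ does not depend on layer $u$ of any tree. Then, with $0^0=1$,*
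$$\big|\mathbb E[g_1\cdots g_t\,\phi_1\cdots\phi_q]\big|\le\Big(\frac{q-1}{a}\Big)^{t/2}.$$

*Proof.* We use induction on $q$, for all $t$ at once. If $q=1$, then $\phi_1$ is constant and the values are independent uniform signs.

Let $q>1$, and write $g=g_1\cdots g_t$. Let $r,r'\in[a]^t$ be independent choices of the root pointers, with all other layers shared. Since $\phi_1$ ignores the root pointers, Cauchy–Schwarz bounds the square of the expectation by
$$\mathbb E\Big[g(r)g(r')\prod_{u\ge2}\phi_u(r)\phi_u(r')\Big].$$
Fix $r,r'$ differing in $h$ coordinates. Then $g(r)g(r')$ is the product of the values of $2h$ disjoint subtrees, which are independent $(q-1)$-layer trees. After conditioning on all data outside these subtrees, the induction hypothesis gives the bound $((q-2)/a)^h$. Its average over $r,r'$ is
$$\Big(\frac1a+\Big(1-\frac1a\Big)\frac{q-2}{a}\Big)^t\le\Big(\frac{q-1}a\Big)^t.\qquad\square$$

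A *panel* is a list of $q$ nonempty subsets of $N$, called committees. A group *covers* the panel if it intersects every committee. For the next two lemmas, fix $M\ge1$ panels such that no member of $\mathcal H$ covers any of them. Let $\mathcal H^+\supseteq\mathcal H$ be the collaboration set of all groups that cover no panel.

Suppose each agent privately holds a nonempty subset $Z_i$ of an index set $Z$. Call this input *aligned* if some index is held by all agents. Call it *scattered* if the holders of each index form a member of $\mathcal H^+$. A *cylinder intersection* is a product $\chi=\prod_{\Gamma\in\mathcal H}\chi_\Gamma$, where $\chi_\Gamma$ is a $\{0,1\}$-valued function of $(Z_i)_{i\in\Gamma}$.

**Lemma 2.** *For every integer $L\ge1$ there is an index set with $\log|Z|=O(qM^2\log(2nqLM))$ for which the following hold.*

*(i) Suppose that a family of cylinder intersections vanishes on all aligned inputs, and that on each scattered input some member equals $1$. Then the family has at least $2^{L-1}$ members.*

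*(ii) Suppose that a $b$-bit protocol always accepts scattered inputs and accepts each aligned input with probability at most $1/4$. Then $b+3\ge c_0\sqrt L$, where $c_0>0$ is an absolute constant.*

*Proof.* Set $a=q(4LM)^{2M}$. Take $q$-layer trees $T_{l,j}$ with values $g_{l,j}$, for $l\in[L]$ and $j\in[M]$. Agent $i$ *sees* layer $u$ of $T_{l,j}$ if it belongs to committee $u$ of panel $j$.

The set $Z$ contains all tuples $(l,v_1,\dots,v_M)$, where $v_j$ is a leaf of $T_{l,j}$. It also contains one private index per agent, held by that agent alone. Thus $|Z|\le La^{qM}+n$, which gives the stated size.

A pointer layer *agrees* with $v_j$ if its pointer at the ancestor of $v_j$ leads toward $v_j$. The sign layer agrees with $v_j$ if it gives $v_j$ the sign $-1$. Agent $i$ holds $(l,v_1,\dots,v_M)$ if, for every $j$, all layers of $T_{l,j}$ that it sees agree with $v_j$. So $Z_i$ depends only on the layers that $i$ sees.

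If the holders of a tuple cover panel $j$, then every layer of $T_{l,j}$ agrees with $v_j$, and so $g_{l,j}=-1$. The input is therefore scattered when all values are $+1$. If $g_{l,1}=\dots=g_{l,M}=-1$ for some $l$, then everyone holds the tuple of leaves reached in these trees, and the input is aligned.

Choose the trees independently and uniformly, so that their values are independent uniform signs. For a cylinder intersection $\chi$ and $y\in\{\pm1\}^L$, define
$$f_\chi(y)=\mathbb E[\chi\mid g_{l,j}=y_l\ \ \forall l,j]=\mathbb E\Big[\chi\prod_{l,j}(1+y_lg_{l,j})\Big].$$
Expanding the product gives
$$f_\chi(y)=\sum_{U\subseteq[L]\times[M]}\mathbb E\Big[\chi\prod_{(l,j)\in U}g_{l,j}\Big]\prod_{(l,j)\in U}y_l.$$

For $U\ne\emptyset$, some $j$ occurs in $t\ge|U|/M$ of its pairs. Condition on all trees other than these $t$. Each $\Gamma\in\mathcal H$ misses some committee $u$ of panel $j$, so $\chi_\Gamma$ ignores layer $u$ of all $t$ trees. Group the factors of $\chi$ by $u$ and apply Lemma 1. The coefficient of $U$ has absolute value at most $(q/a)^{t/2}\le(4LM)^{-|U|}$.

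There are at most $(LM)^h$ sets $U$ of size $h$. Consequently, for every $h\ge1$,
$$f_\chi\text{ is uniformly within }2\cdot4^{-h}\text{ of a polynomial of degree less than }h.\tag{5}$$

For (i), each $f_\chi$ vanishes except at $\mathbf 1=(1,\dots,1)$. The average of $f_\chi(y)\prod_ly_l$ over $y$ is thus $2^{-L}f_\chi(\mathbf 1)$. By (5) with $h=L$, this average is at most $2\cdot4^{-L}$. So $f_\chi(\mathbf 1)\le2^{1-L}$, whereas these values sum to at least $1$ over the family.

For (ii), once the randomness is fixed, the indicator of each transcript is a cylinder intersection. By (5) with $h=b+3$, the acceptance probability given $y$ is within $2^{b+1}4^{-b-3}\le1/32$ of a polynomial of degree less than $b+3$. This polynomial approximates the indicator of $y=\mathbf 1$ within $1/3$. Any polynomial that approximates the $L$-bit AND function within $1/3$ has degree $\Omega(\sqrt L)$ [22]. $\square$

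**Lemma 3.** *Let $\rho\ge1$ and $\delta>0$. Suppose that a finitely supported random pair $(c,\mu)\in\mathcal L\times\Delta(2^N)$ satisfies*
$$\mathbb E\,R_P(c,\mu)\ge\rho\,\mathbb E\,R_0(c,\mu)+\delta\qquad\forall P\in\mathcal P(\mathcal H^+).\tag{6}$$
*Let $\bar c$ be the largest value of a basis function on $[n]$, and put $\lambda=\rho\bar c/\delta$. There is an absolute constant $K_0$ such that, whenever $b\geq 1$ and*
$$m\ge K_0\lambda^2nqM^2\log(2\lambda nqMb),\tag{7}$$
*there are $m$ resources, with costs in the support of $c$, for which no $b$-bit solution concept or protocol guarantees $\rho$.*

*Proof.* Write $\bar R=\mathbb E R_0(c,\mu)$. By (6), $\rho\bar R+\delta\le\bar c$, so $\lambda\ge1$. Take $Z$ from Lemma 2 with $L=\lceil K_1\lambda^2b^2\rceil$, where $K_1$ is a large absolute constant.

Independently for each resource $e$, draw a copy $(c_e,\mu_e)$ of $(c,\mu)$. Then draw independent sets $A_{e,z}\sim\mu_e$ for all $z\in Z$. Define the strategies
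$$s_i^z=\{e:i\in A_{e,z}\}.$$
Consider an assignment $(z_1,\dots,z_n)\in Z^n$, and let $P$ group the agents with equal indices. Under $(s_i^{z_i})_{i\in N}$, the resource costs are independent, lie in $[0,\bar c]$, and have mean $\mathbb ER_P(c,\mu)$.

By Hoeffding's inequality, their sum deviates from its mean by more than $m\delta/(4\rho)$ with probability at most $2e^{-m/(8\lambda^2)}$. By (7), this is less than $|Z|^{-n}$. Fix a realization in which no assignment has such a deviation. This fixes the public data.

Associate with an input $(Z_i)$ the game with $S_i=\{s_i^z:z\in Z_i\}$. If the input is aligned, all agents can use one index, so
$$\rho\,\mathrm{OPT}\le C_0:=m(\rho\bar R+\delta/4).$$
If it is scattered, every feasible assignment has $P\in\mathcal P(\mathcal H^+)$. Every feasible joint strategy then costs at least
$$C_1:=m(\rho\bar R+3\delta/4).$$

Suppose that a solution concept guarantees $\rho$. For each state $\omega$ with $C(s(\omega))\ge C_1$, the indicator that $\omega$ is an equilibrium is a cylinder intersection, since singletons can check feasibility. These indicators vanish on aligned inputs. On each scattered input one of them equals $1$, because equilibria exist. Lemma 2(i) gives $b\ge L-1$, a contradiction.

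Suppose that a protocol guarantees $\rho$. Run it $\lceil3\lambda\rceil$ times independently, and accept if every output costs at least $C_1$. Scattered inputs are always accepted. On an aligned input, Markov's inequality and $C_1\le m\bar c$ show that one run costs at least $C_1$ with probability at most $C_0/C_1\le1-1/(2\lambda)$. The acceptance probability is therefore at most $e^{-3/2}<1/4$. Lemma 2(ii) gives $\lceil3\lambda\rceil b+3\ge c_0\sqrt L$, which fails for large $K_1$. $\square$

Now let $1\le\rho<\kappa$, so that $N\notin\mathcal H$. For each $T\notin\mathcal H$, form a panel from the singletons of $T$, repeated to length $q=n$. A group covers this panel exactly when it contains $T$. Hence $\mathcal H^+=\mathcal H$.

Consider the convex hull of the vectors
$$\big(R_P(c,\mu)-\rho R_0(c,\mu)\big)_{P\in\mathcal P(\mathcal H)},\qquad c\in\mathcal L,\ \mu\in\Delta(2^N).$$
If it missed the open positive orthant, a separating hyperplane would give a distribution $\pi$ satisfying (1) with $\rho$ in place of $\kappa$. This is impossible. So some finite mixture is positive in every coordinate, which is (6). The numbers $\lambda,q,M$ do not depend on $m$. Thus (7) holds for $b\le2^{\gamma m}$ when $\gamma$ is small and $m$ is large. $\blacksquare$

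*Proof of Theorem 2:* Put $\alpha=k/n$. We evaluate $\kappa$ first and then make the communication bounds uniform.

**Proof of upper bound:** Let $\pi$ be uniform over the partitions with $\lfloor n/k\rfloor$ blocks of size $k$ and one block containing the remaining agents, if any. Since $\Lambda_\alpha$ takes non-negative integer values, its moments are non-decreasing. It thus suffices to show that, for every integer $p\in[d+1]$,
$$\mathbb E_\pi R_P(x^p,\mu)\le\mathbb E\Lambda_\alpha^p\cdot\mathbb E|A|^p.\tag{8}$$
We may assume $\mathbb E|A|^p>0$. Let $I$ be a uniformly random member of $A$, or agent $1$ if $A$ is empty. Define $x,w\in\Delta(N)$ by
$$x_i=\Pr[I=i],\qquad w_i=\frac{\mathbb E[|A|^p\,\mathbb 1\{I=i\}]}{\mathbb E|A|^p}.$$
For $u\in[p]$ let $h_u(i)=x_i^{1-u/p}w_i^{u/p}$, with $0^0=1$. This is a continuous concave function of $(x_i,w_i)$.

Fix $P$ and take independent copies $(A^\Gamma,I^\Gamma)$ for its blocks. For $i\in\Gamma$, put $Y_i=|A^\Gamma|\,\mathbb 1\{I^\Gamma=i\}$. The conditional expectation of $\sum_iY_i$ given the sets $A^\Gamma$ is $\sum_\Gamma|A^\Gamma\cap\Gamma|$. Jensen's inequality therefore gives $R_P\le\mathbb E(\sum_iY_i)^p$.

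Variables in different blocks are independent, and distinct variables in one block have product zero. Hölder's inequality gives $\mathbb EY_i^u\le h_u(i)(\mathbb E|A|^p)^{u/p}$. Let $\eta_r$ be the probability under $\pi$ that $r$ given distinct agents lie in distinct blocks. Expanding the power and averaging over $P$,
$$\frac{\mathbb E_\pi R_P}{\mathbb E|A|^p}\le\Psi(x,w):=\sum_{u_1+\dots+u_n=p}\binom{p}{u_1,\dots,u_n}\,\eta_{|\{i:u_i>0\}|}\prod_{i:u_i>0}h_{u_i}(i).\tag{9}$$

We claim that $\Psi$ does not decrease when two pairs, say $(x_1,w_1)$ and $(x_2,w_2)$, are both replaced by their average $(\bar x,\bar w)$. Write $\bar h_u=\bar x^{1-u/p}\bar w^{u/p}$. Fix $u_3,\dots,u_n$, and let $v=u_1+u_2$. Terms with $v=0$ do not change.

The terms in which exactly one of $u_1,u_2$ is positive form a non-negative multiple of $h_v(1)+h_v(2)$. By concavity, this sum is at most $2\bar h_v$.

The terms in which both are positive, so that $v\ge2$, form a non-negative multiple of
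$$Q=\sum_{u=1}^{v-1}\binom vu h_u(1)h_{v-u}(2).$$
After averaging, this becomes $(2^v-2)\bar x\bar h_v$. If $x_1x_2=0$, then $Q=0$. Otherwise put $\theta_i=(w_i/x_i)^{1/p}$, so that $h_u(i)=x_i\theta_i^u$. Then
$$\begin{aligned}Q&=x_1x_2\big[(\theta_1+\theta_2)^v-\theta_1^v-\theta_2^v\big]\\&\le(2^v-2)\,x_1x_2\Big(\frac{\theta_1+\theta_2}2\Big)^v\\&\le(2^v-2)\,x_1x_2\Big(\frac{\theta_1^{v/2}+\theta_2^{v/2}}2\Big)^2\\&\le(2^v-2)\,\frac{x_1+x_2}2\cdot\frac{x_1\theta_1^v+x_2\theta_2^v}2\\&\le(2^v-2)\,\bar x\bar h_v.\end{aligned}$$
The four inequalities use convexity of $\theta^v$, convexity of $\theta^{v/2}$, Cauchy–Schwarz, and concavity of $h_v$. This proves the claim.

Among the maximizers of $\Psi$ on $\Delta(N)^2$, choose one that minimizes $\sum_i(x_i^2+w_i^2)$. By the claim, both vectors are uniform. This point arises when $A$ is a uniformly random singleton. In that case (9) is an equality and the load has the law of $\Lambda_\alpha$. Hence $\max\Psi=\mathbb E\Lambda_\alpha^p$, which proves (8).

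The argument uses $\pi$ only through the probabilities that sets of at most $d+1$ agents lie in distinct blocks. By Carathéodory's theorem, a distribution on at most $n^{d+1}+1$ partitions has the same probabilities. With this choice $|\mathcal F|=O(n^{d+2})$, so $D=\mathrm{poly}(n,m)$. This proves (a).

**Proof of lower bound:** Let $c(x)=x^{d+1}$, and let $\mu$ be the law of a uniformly random singleton. Then $R_0=1$, and the load in $R_P$ is a sum of independent Bernoulli variables with means $|\Gamma|/n$.

Hold the sum of two such means $p_1,p_2$ fixed, and let $W$ be the sum of the other variables. The expected cost is a constant plus
$$p_1p_2\,\mathbb E[c(W+2)-2c(W+1)+c(W)].$$
Since $c$ is convex, moving $p_1$ and $p_2$ apart cannot increase it. If all means are at most $\alpha'$, repeat this until at most one lies strictly between $0$ and $\alpha'$. We obtain
$$R_P(c,\mu)\ge B_d(\alpha')\quad\text{whenever all blocks of }P\text{ have size at most }\alpha'n.\tag{10}$$
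Taking $\alpha'=\alpha$ proves $\kappa=B_d(k/n)$.

For (b), we first check that $B_d$ is uniformly continuous. The $r$-th factorial moment of $\Lambda_\alpha$ is the probability that $r$ independent draws from its vector of means are distinct. This probability is continuous in $\alpha$ and at least $1-\binom r2\alpha$. So $B_d$ extends continuously to $[0,1]$, and its value at $0$ is the $(d+1)$-st Bell number.

Choose $\zeta=\zeta(d,\varepsilon)\in(0,1)$ so that $B_d$ varies by at most $\varepsilon/2$ on intervals of length $\zeta$. Since $B_d(\alpha)\ge1+\varepsilon$ and $B_d(1)=1$, we have $\alpha+\zeta<1$. Following [18], set
$$r=\lceil\ln(12n)/\zeta\rceil,\qquad q=\lceil2n(1-\alpha)^{-r}\rceil,\qquad M=n.$$
Form every committee of every panel from $r$ independent uniform draws from $N$. Since $1-\alpha>\zeta$, the number $q$ is bounded by a polynomial in $n$ that depends only on $\zeta$.

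A group of size at most $k$ covers a given panel with probability at most $\exp(-q(1-\alpha)^r)\le e^{-2n}$. A group of size at least $(\alpha+\zeta)n$ fails to cover it with probability at most
$$q(1-\alpha-\zeta)^r\le3n(1-\zeta)^r\le1/4.$$
As $2^n(ne^{-2n}+4^{-n})<1$, we can choose the panels so that no member of $\mathcal H_k$ covers any, while every group of size at least $(\alpha+\zeta)n$ covers one.

By (10), every $P\in\mathcal P(\mathcal H^+)$ then has $R_P\ge B_d(\alpha+\zeta)\ge\rho+\varepsilon/2$. This is (6) with $\delta=\varepsilon/2$ and $\lambda=O(n^{d+1})$. Condition (7) now follows from $m\ge n^{K'}\log_2(2b)$ for some $K'=K'(d,\varepsilon)$. Taking $K=K'+1$ proves (b). $\blacksquare$

The threshold can also be evaluated for asymmetric collaboration sets. Let $\nu(\mathcal H)$ be the fractional cover number: the least total of non-negative weights on the groups of $\mathcal H$ that gives every agent weight at least one. Write $y(\Gamma)=\sum_{i\in\Gamma}y_i$.

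**Corollary 1.** *(a) If $N$ is partitioned into $J$ nonempty teams and $\mathcal H$ consists of their subsets, then $\kappa(\mathcal H,\mathcal L_d)=B_d(1/J)$, whatever the team sizes.*

*(b) For affine latencies and every collaboration set,*
$$\kappa(\mathcal H,\mathcal L_1)=2-\min_{y\in\Delta(N)}\ \max_{P\in\mathcal P(\mathcal H)}\ \sum_{\Gamma\in P}y(\Gamma)^2.$$
*In particular, $2-\frac1\nu\le\kappa\le2-\frac1{2\nu-1}$, where $\nu=\nu(\mathcal H)$.*

*Proof.* (a) For the upper bound, let $\pi$ select the partition into teams. Repeat the proof of (8), letting $I$ record the team of the sampled agent. This gives (9) with $J$ coordinates and singleton blocks. For the lower bound, fix one representative per team and let $A$ consist of a uniformly random representative. Every permitted partition then has load $\mathrm{Bin}(J,1/J)$.

(b) For $c(x)=x$ we have $R_P=R_0$. For $c(x)=x^2$ and $\mathbb E|A|>0$, put $y_i=\Pr[i\in A]/\mathbb E|A|$ and $H_P(y)=\sum_{\Gamma\in P}y(\Gamma)^2$. Then
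$$R_P=\sum_{\Gamma\in P}\mathbb E|A\cap\Gamma|^2+(\mathbb E|A|)^2\big(1-H_P(y)\big)\le\big(2-H_P(y)\big)\,\mathbb E|A|^2,$$
with equality when $A$ is a singleton drawn from $y$. So $\kappa=2-\max_\pi\min_y\mathbb E_\pi H_P(y)$. The expectation is linear in $\pi$ and convex in $y$, and the minimax theorem gives the formula.

By linear programming duality, $\min_y\max_{\Gamma\in\mathcal H}y(\Gamma)=1/\nu$. The lower bound on $\kappa$ follows from $H_P(y)\le\max_{\Gamma\in\mathcal H}y(\Gamma)$.

For the upper bound, let $f=1/(2\nu-1)$. We show that $\max_PH_P(y)\ge f$ by induction on the size of the support of $y$. Choose $\Gamma\in\mathcal H$ with $t=y(\Gamma)\ge1/\nu$ as one block. If $t=1$, we are done. Otherwise apply the induction hypothesis to the normalized mass outside $\Gamma$, and remove the members of $\Gamma$ from the resulting blocks. This gives $H_P(y)\ge t^2+(1-t)^2f$, which is at least $f$ because $f\le t/(2-t)$. $\blacksquare$

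## Conclusion

With public latencies and private strategy sets, the collaborative gap is the exact worst-case cost of deciding in groups. For a fixed set of agents, polynomial communication attains it and subexponential communication cannot improve it by a constant. For polynomial latencies and groups of size at most $k$, it equals $B_d(k/n)$, and the bounds extend to growing populations.

These results concern information. The designs assume cooperative agents, and we do not claim that they are computationally efficient. The matching design uses messages, so objectives without messages may do strictly worse. The lower bounds use unstructured strategy sets, and they do not address network routing or mixed equilibria. It also remains open whether, for arbitrary collaboration sets, the lower bound holds with a number of resources polynomial in $n$.
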